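# When Can Algorithms for Equilibrium Points and Fixed Points Be Discretized?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study common solutions of a monotone equilibrium problem and a nonexpansive fixed point problem in a separable Hilbert space, with data that are Lipschitz on bounded sets. Algorithms may be adaptive and randomized, but at each step they see the data only on a finite-dimensional subspace. Let $M$ be a Borel, or more generally analytic, subset of the constraint set. We prove that some such algorithm converges to a solution, even weakly, on all problems with a solution in $M$ if and only if $M$ lies in the range of a compact operator. In that case a Halpern-type iteration on polytopes fixed in advance converges strongly to the solution nearest to the anchor, whenever this solution lies in $M$. For unique solutions, bounded $M$ and deterministic algorithms, we characterize strong convergence by a weaker condition.

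## 1. Introduction

Throughout, $H$ is a real, separable, infinite-dimensional Hilbert space, and $C\subset H$ is nonempty, closed and convex. Given $\Theta:C\times C\to\mathbb R$ and $\Phi:C\to H$, write $\mathrm{EP}$ for the set of $x\in C$ with

$$\Theta(x,y)+\langle\Phi x,y-x\rangle\ge0\qquad\forall y\in C.\tag{1}$$

Given also a nonexpansive mapping $S:C\to C$ with fixed point set $F(S)$, we look for a point of $\Omega=F(S)\cap\mathrm{EP}$. We take $\Phi$ to be inverse-strongly monotone. After rescaling (1), this means that $\langle\Phi x-\Phi y,x-y\rangle\ge\|\Phi x-\Phi y\|^2$. The customary conditions on $\Theta$ are:

(C1) $\Theta(x,x)=0$;

(C2) $\Theta(x,y)+\Theta(y,x)\le0$;

(C3) $\limsup_{t\downarrow0}\Theta(x+t(z-x),y)\le\Theta(x,y)$;

(C4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Let $K\subset C$ be nonempty, closed and convex, let $\rho>0$, and let $w\in H$. By [1, 2], exactly one point $z=T^K_\rho w\in K$ satisfies $\rho\Theta(z,y)+\langle y-z,z-w\rangle\ge0$ for all $y\in K$.

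Halpern's iteration [3] was adapted to this setting by S. Takahashi and W. Takahashi [4], by Chuang et al. [5], and by Guo et al. [6]. Fix $\rho\in(0,2)$, $\varpi\in(0,1)$ and $\{\varsigma_n\}\subset(0,1)$ with $\varsigma_n\to0$ and $\sum\varsigma_n=\infty$. The main result of [6] contains the following.

**Theorem 1** (see [6]). *Assume (C1)–(C4) and $\Omega\ne\emptyset$. For every anchor $u\in H$ and every $x_0\in C$, the sequence*

$$x_{n+1}=\varpi x_n+(1-\varpi)ST^C_\rho\big[(1-\varsigma_n)x_n+\varsigma_nu-\rho\Phi x_n\big]\tag{2}$$

*converges strongly to $P_\Omega u$. For $u=0$ the limit is the minimum norm solution.*

Each step of (2) is an infinite-dimensional computation. To run it, one chooses polytopes $C_0\subset C_1\subset\cdots\subset C$ with dense union and a point $x_0\in C_0$, and computes

$$\begin{aligned}z_n&=T^{C_n}_\rho\big[(1-\varsigma_n)x_n+\varsigma_nu-\rho\Phi x_n\big],\\ x_{n+1}&=\varpi x_n+(1-\varpi)P_{C_n}Sz_n.\end{aligned}\tag{3}$$

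One would hope to keep the conclusion of Theorem 1 by enlarging the polytopes quickly enough, or adaptively.

Regularized finite-dimensional approximations of monotone problems are known to converge when the solution can be approximated fast enough; see Mosco [7] and Alber and Ryazantseva [8]. The use of compactness as prior information goes back to Tikhonov [9]. In the other direction, Seidman [10] showed that least-squares projection can diverge on a linear ill-posed equation. Ben-Artzi et al. proved a negative result for arbitrary methods.

**Theorem 2** (see [11]). *On the class of bounded invertible operators $A$ on $\ell^2$ and vectors $b\in\ell^2$, the solution of $Ax=b$ can be obtained by two successive limits of algorithms that read finitely many entries of $A$ and $b$. One limit is not enough.*

*Remark 3.* Seidman's example concerns one method, and Theorem 2 does not assume monotonicity. Neumann [12] classified the computational difficulty of nonexpansive fixed point problems, but in a model where $Sx$ is available to any accuracy in norm. None of these results determines what prior information about the solution is necessary.

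The aim of this paper is to determine that information exactly, under the additional assumption

(C5) $\Theta$ is Lipschitz on bounded subsets of $C\times C$.

We say that $M\subset H$ satisfies a *source condition* if it lies in the range of a compact linear operator. A single point always does (compare [13]); what matters is that one operator serves all of $M$.

For analytic $M\subset C$, Theorem 10 shows that a source condition is necessary and sufficient for the existence of a convergent discretized algorithm on the problems with a solution in $M$. Necessity holds for randomized algorithms, for weak convergence, and for symmetric linear problems. The same condition governs the computation of $P_\Omega u\in M$ for all anchors, and there the nonadaptive scheme (3) succeeds whenever any discretized algorithm does. In particular, Theorem 1 can be discretized on the whole class of problems satisfying (C5) exactly when $C$ is boundedly compact. Theorem 11 treats unique solutions in a bounded analytic set, where deterministic algorithms obey a different criterion.

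The sufficiency proofs follow classical lines. The main contribution is necessity.

## 2. Preliminaries

A *problem* is a triple $(\Theta,\Phi,S)$ as above that satisfies (C1)–(C5) and has $\Omega\neq\emptyset$. It is *linear* if $\Theta=0$, $S=I$ and $\Phi x=A(x-z)$, where $z\in C$ and $A$ is compact and self-adjoint with $0\le A\le I$. We fix an orthonormal basis $\{e_i\}$ of $H$, put $H_j=\operatorname{span}\{e_1,\dots,e_j\}$, and fix a dense sequence $\{d_i\}$ in $C$.

**Definition 4.** Put $V_0=\{0\}$. At step $n$, a *Galerkin algorithm* selects $h_n\in H\setminus V_{n-1}$ and sets $V_n=V_{n-1}+\mathbb Rh_n$. It learns exactly all the numbers

$$\Theta(x,y),\qquad\langle\Phi x,h\rangle,\qquad\langle Sx,h\rangle\tag{4}$$

with $x,y\in C\cap V_n$ and $h\in V_n$. It then outputs a point $x_n\in H$.

In a *deterministic* algorithm, selections and outputs are arbitrary functions of what has been learned. In a *randomized* algorithm they also depend on a random seed, and convergence is meant almost surely. We then require these functions to be defined for all conceivable answers and to be jointly measurable. For this purpose the answers are regarded as functions of the coordinates with respect to $h_1,\dots,h_n$, extended by zero, with the product $\sigma$-algebra.

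A *finite algorithm* is a deterministic algorithm that asks for finitely many numbers (4) per step and receives each only up to a positive tolerance of its choice.

An algorithm may repeat its last output while it adds several vectors. Hence finite algorithms and the scheme (3) are Galerkin algorithms. Algorithms that evaluate $\|\Phi x\|$ or $\|Sx\|$ are outside this model.

**Lemma 5** (see [14]). *Let $\xi_n\ge0$ satisfy $\xi_{n+1}\le(1-\gamma_n)\xi_n+\gamma_n\tau_n$ for large $n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup\tau_n\le0$. Then $\xi_n\to0$.*

Put

$$\Psi(y,x)=\Theta(y,x)+\langle\Phi y,x-y\rangle,\qquad\Psi'(y,x)=\langle y-Sy,x-y\rangle,\qquad\Gamma=\max\{\Psi,\Psi'\}.$$

Both $\Psi$ and $\Psi'$ satisfy (C1)–(C5). Thus $\Gamma$ is Lipschitz on bounded sets, and $\Gamma(y,\cdot)$ is convex and weakly lower semicontinuous. The next lemma is the usual Minty argument.

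**Lemma 6.** *If $p\in\Omega$, then $\Gamma(y,p)\le0$ for all $y\in C$. If $x\in C$ and $\Gamma(y,x)\le0$ for all $y$ in a dense subset of a neighborhood of $x$ in $C$, then $x\in\Omega$. In particular, $\Omega$ is closed and convex.*

*Proof.* The first assertion follows from (C2) for $\Psi$ and $\Psi'$. For the second, let $y\in C$ and $y_t=x+t(y-x)$. Continuity gives $\Gamma(y_t,x)\le0$ for small $t>0$, so

$$0=\Psi(y_t,y_t)\le t\Psi(y_t,y)+(1-t)\Psi(y_t,x)\le t\Psi(y_t,y).$$

Hence $\Psi(x,y)\ge0$, and $x\in\mathrm{EP}$. Likewise $\Psi'(x,y)\ge0$, and $y=Sx$ gives $x=Sx$. □

Call a set *small* if countably many compact subsets of $H$ cover it.

**Lemma 7.** *A set satisfies a source condition if and only if it is small. A closed convex set is small if and only if it is boundedly compact.*

*Proof.* The range of a compact operator is small. Conversely, let $K_1\subset K_2\subset\cdots$ be compact. Choose $0=m_0<m_1<\cdots$ such that $\operatorname{dist}(x,H_{m_k})\le4^{-k}$ on $K_k$ for $k\ge1$. Put $Qe_i=2^{-k}e_i$ for $m_k<i\le m_{k+1}$. Then $Q$ is compact, and its range contains every $K_j$ because $\sum_k4^k16^{-k}<\infty$.

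If a nonempty closed convex set is small, Baire's theorem gives a point with a compact relative neighborhood. A homothety about this point maps any bounded part of the set into that neighborhood. The converse is clear. □

A sequence $\{y_j\}$ *escapes at $c$* if $y_j\rightharpoonup c$ and $r=\liminf\|y_j-c\|>0$. We call $r$ its *size*.

A nonempty set $M$ is *analytic* if $M=\theta(X)$ for a complete separable metric space $X$ and a continuous map $\theta:X\to H$. Every Borel set is analytic. The following lemma adapts the kernel argument behind the Hurewicz-type theorems of Kechris and Saint Raymond; see [15].

**Lemma 8.** *Let $M=\theta(X)$ be analytic, and let $E\subset M$ be bounded and not small. There is a nonempty set $Z\subset\theta^{-1}(E)$ whose nonempty relatively open subsets $O$, called cells, have centers $c(O)\in H$ with the following properties.*

1. *Some sequence in $\theta(O)$ escapes at $c(O)$.*
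2. *For each $\varepsilon>0$ there are cells $O_j\subset O$ of diameter less than $\varepsilon$ whose centers escape at $c(O)$.*
3. *The centers of a decreasing sequence of cells with diameters tending to zero converge strongly to a point of $M$.*

*Proof.* Remove from $\theta^{-1}(E)$ all relatively open sets with small image, and call the remainder $Z$. By the Lindelöf property, the removed part has small image. So $Z\ne\emptyset$, and no cell has small image.

Each $\theta(O)$ therefore contains a sequence whose mutual distances are bounded away from zero. Pass to a weakly convergent subsequence $\{\theta(t_j)\}$ with $t_j\in O$, and let $c(O)$ be its limit. This gives property 1.

For property 2, choose cells $O_j\subset O$ containing $t_j$ with $\operatorname{diam}O_j<\varepsilon$ and $\operatorname{diam}\theta(O_j)\le1/j$. A center lies in the closed convex hull of the image of its cell, so $\|c(O_j)-\theta(t_j)\|\le1/j$.

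In property 3, the closures of the cells shrink to a point $t\in X$. By continuity, the centers tend to $\theta(t)$. □

The last lemma moves the solution of a linear equation without changing the operator on a given subspace. The bound (6) does not depend on that subspace.

**Lemma 9.** *Let $R:H\to H$ be linear, compact and injective, let $b\in H$ and $\eta>0$, and let $V$ be a finite-dimensional subspace. Let $\{y_j\}$ escape at $c$ with size $r$. For $y=y_j$ with $j$ sufficiently large, there are vectors $l\perp V$ and $b'$ with*

$$\langle l,y\rangle=1,\qquad\|l\|\le2/r,\qquad b'-b\perp V+RV,\qquad\|b'-b\|\le\eta,$$

*such that the compact operator*

$$R'=R+\langle l,\cdot\rangle(b'-Ry)\tag{5}$$

*is injective, equals $R$ on $V$, and satisfies $R'y=b'$ and*

$$\|R'-R\|\le\frac2r\big(\|Rc-b\|+2\eta\big).\tag{6}$$

*All assertions except injectivity also hold with $b'=b$.*

*Proof.* Let $P=I-P_V$. Weak convergence gives $\|Py_j\|^2=\|y_j-c\|^2+\|Pc\|^2+o(1)$. So $l=Py/\|Py\|^2$ has the stated properties for large $j$. Compactness gives $Ry_j\to Rc$, which yields (6).

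By Lemma 7, $R(H)$ is small, whereas no ball of $b+(V+RV)^\perp$ is small. We can therefore take $b'\notin R(H)$. If $R'x=0$, then $\langle l,x\rangle b'\in R(H)$. Hence $\langle l,x\rangle=0$, so $Rx=0$ and $x=0$. □

## 3. Main Results

**Theorem 10.** *Let $M\subset C$ be analytic. For problems satisfying (C1)–(C5), the following are equivalent.*

(a) *$M$ satisfies a source condition.*

(b) *There are polytopes $\{C_n\}$ such that (3) converges strongly to $P_\Omega u$ for every problem and every $u\in H$ with $P_\Omega u\in M$.*

(c) *For every $u\in H$, some Galerkin algorithm, deterministic or randomized, converges weakly to $P_\Omega u$ on every problem with $P_\Omega u\in M$.*

(d) *Some finite algorithm converges strongly to a point of $\Omega$ on every problem with $\Omega\cap M\ne\emptyset$.*

(e) *Some Galerkin algorithm, deterministic or randomized, converges weakly to a point of $\Omega$ on every linear problem with $\Omega\cap M\ne\emptyset$.*

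Let $D(M)$ be the set of points of $M$ that are the weak limit, but not the strong limit, of some sequence in $M$.

**Theorem 11.** *Let $M\subset C$ be bounded and analytic. For problems satisfying (C1)–(C5), the following are equivalent.*

(i) *$D(M)$ satisfies a source condition.*

(ii) *Some finite algorithm converges strongly to $p$ on every problem with $\Omega=\{p\}\subset M$.*

(iii) *Some deterministic Galerkin algorithm converges strongly to $p$ on every linear problem with $\Omega=\{p\}\subset M$.*

The implications (b)⇒(c), (d)⇒(e) and (ii)⇒(iii) are immediate. The others follow from four conclusions. The first two give sufficiency, and the last two give necessity.

**Conclusion 1.** *Let $p=P_\Omega u$. If $\operatorname{dist}(p,C_n)=o(\varsigma_n)$, then (3) converges strongly to $p$. Consequently (a) implies (b).*

*Proof.* Put $q_n=P_{C_n}p$, $\delta_n=\|q_n-p\|$ and $s_n=P_{C_n}Sz_n$. Since $\Psi(p,\cdot)\ge0$, condition (C5) gives a constant $L$ such that $\Psi(q_n,y)\ge-L\delta_n$ whenever $y\in C$ and $\|y-q_n\|\le1$. By convexity and $\Psi(q_n,q_n)=0$,

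$$\Psi(q_n,y)\ge-L\delta_n(1+\|y-q_n\|)\qquad\forall y\in C.\tag{7}$$

Inverse-strong monotonicity gives $-\langle\Phi x_n-\Phi q_n,z_n-q_n\rangle\le\frac14\|z_n-x_n\|^2$. Take $y=q_n$ in the inequality defining $z_n$, and use (C2) and (7). We obtain

$$\langle z_n-x_n,z_n-q_n\rangle\le\varsigma_n\langle u-x_n,z_n-q_n\rangle+\frac\rho4\|z_n-x_n\|^2+\rho L\delta_n(1+\|z_n-q_n\|).$$

Expanding the inner products turns this into

$$\begin{aligned}(1+\varsigma_n)\|z_n-q_n\|^2\le{}&(1-\varsigma_n)\|x_n-q_n\|^2-\Big(1-\frac\rho2-\varsigma_n\Big)\|z_n-x_n\|^2\\&+2\varsigma_n\langle u-q_n,z_n-q_n\rangle+2\rho L\delta_n(1+\|z_n-q_n\|).\end{aligned}$$

Write $\xi_n=\|x_n-p\|^2$ and $\zeta_n=\|z_n-p\|^2$. Replacing $q_n$ by $p$ costs $O(\delta_n)(1+\xi_n+\zeta_n)$, and $\|s_n-p\|\le\sqrt{\zeta_n}+\delta_n$. Put $\kappa=(2-\rho)/4$. Since $\delta_n=o(\varsigma_n)$, for large $n$ we have

$$\|s_n-p\|^2\le\Big(1-\frac{\varsigma_n}2\Big)\xi_n-\kappa\|z_n-x_n\|^2+\frac{\varsigma_n}2t_n,\qquad t_n=4\langle u-p,z_n-p\rangle-\zeta_n+o(1).$$

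Hence $\xi_{n+1}\le(1-\gamma_n)\xi_n+\gamma_n\tau_n$, where

$$\gamma_n=\frac{(1-\varpi)\varsigma_n}2,\qquad\tau_n=t_n-\frac2{\varsigma_n}\big(\kappa\|z_n-x_n\|^2+\varpi\|s_n-x_n\|^2\big).$$

Suppose that $\tau_n\ge\varepsilon>0$ along a subsequence. Along it $t_n\ge\varepsilon$, so $z_n$ and $t_n$ are bounded. It follows that $z_n-x_n\to0$ and $s_n-x_n\to0$, and we may assume that $z_n\rightharpoonup z$.

Fix $y\in\bigcup C_n$. Along the subsequence, the inequalities defining $z_n$ and $s_n$ give $\Psi(z_n,y)\ge-o(1)$ and $\Psi'(z_n,y)\ge-o(1)$. By monotonicity $\Gamma(y,z_n)\le o(1)$, so $\Gamma(y,z)\le0$. Lemma 6 gives $z\in\Omega$. But then $\limsup t_n\le4\langle u-p,z-p\rangle\le0$ along the subsequence, a contradiction. Thus $\limsup\tau_n\le0$, and Lemma 5 gives $x_n\to p$.

Under (a), cover $M$ by increasing compact sets $K_k\subset C$. Let $C_n$ be the convex hull of $d_1,\dots,d_{n+1}$ and of finite $\varsigma_k^2$-nets in $K_k$ for $k\le n$. Every $p\in M$ then satisfies $\operatorname{dist}(p,C_n)\le\varsigma_n^2$ for large $n$. □

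**Conclusion 2.** *Condition (a) implies (d), and (i) implies (ii). Under (a), for every $u$ there is also a finite algorithm that converges strongly to $P_\Omega u$ whenever $P_\Omega u\in M$.*

*Proof.* For $x\in C$, compute $\Gamma(d_i,x)$ with error at most $1/n$ for all $i\le n$ with $\|d_i\|\le\|x\|+1$. We say that $x$ *passes test $n$* if all computed values are at most $2/n$. The tests have three properties.

(T1) If $x_n$ passes test $n$ and $x_n\rightharpoonup x$ along a subsequence, then $x\in\Omega$. Indeed, every $d_i$ with $\|d_i\|<\|x\|+1$ eventually takes part in these tests. So $\Gamma(d_i,x)\le0$, and Lemma 6 applies.

(T2) For each $p\in\Omega$ there is $L\ge1$ such that every $x\in C$ with $\|x-p\|\le1/(Ln)$ passes test $n$. Indeed, only points with $\|d_i\|\le\|p\|+2$ take part, and for these $\Gamma(d_i,x)\le L\|x-p\|$.

(T3) If $x_n$ passes test $n$ for all large $n$ and $\limsup\|x_n-u\|\le\|P_\Omega u-u\|$, then $x_n\to P_\Omega u$. Indeed, (T1) forces weak convergence to $P_\Omega u$, and the distances to $u$ converge too.

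Cover $M$ in case (a), or $D(M)$ in case (i), by increasing compact convex sets $K_k\subset C$. Let $N_{k,n}\subset K_k$ be a finite $n^{-2}$-net. In the algorithms below, the output is arbitrary if no point passes.

To compute $P_\Omega u\in M$, output a point of $N_{n,n}$ nearest to $u$ among those passing test $n$. Convergence follows from (T2) and (T3).

For (d), find the least $k\le n$ such that some point of $N_{k,n}$ passes test $n$, and output such a point of least norm. By compactness, (T1) and (T2), this index is eventually the least $k$ with $\Omega\cap K_k\ne\emptyset$. The same facts show that every cluster point of the outputs is the element of least norm in $\Omega\cap K_k$. The outputs therefore converge strongly to it.

For (ii), run through a dense sequence of $M$ until a point $v_n$ passes test $n$. The search ends by (T2). Output a passing point of least norm in $N_{n,n}\cup\{v_n\}$. Boundedness, uniqueness and (T1) give $v_n\rightharpoonup p$. If $p\notin D(M)$, then $v_n\to p$. If $p\in D(M)$, then (T2) gives passing points of $N_{n,n}$ that tend to $p$. In both cases (T3) applies with $u=0$. □

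We now introduce the problems used to prove necessity. Fix a Galerkin algorithm and a number $\beta$. A *triple* $\pi=(R,b,a)$ consists of a compact linear operator and two vectors, with norm $\|R\|+\|b\|+\|a\|$. Given a bounded self-adjoint operator $G$ and a vector $g$, define

$$\begin{gathered}\Phi x=R^*(I+G)(Rx-b),\qquad\Theta(x,y)=\varphi(y)-\varphi(x),\qquad S=I,\\ \varphi(x)=\max\{0,\ \langle a,x\rangle-\beta+\langle g,Rx-b\rangle\}.\end{gathered}\tag{8}$$

Suppose that $\|R\|\le2/3$ and $\|G\|\le1/2$. Then these data satisfy our assumptions, and $\Omega$ is the set of minimizers over $C$ of the nonnegative convex function $\frac12\langle(I+G)(Rx-b),Rx-b\rangle+\varphi(x)$. Hence

$$\Omega=\{x\in C:Rx=b,\ \langle a,x\rangle\le\beta\}\quad\text{whenever this set is nonempty.}\tag{9}$$

The parameters $G$ and $g$ do not appear in (9). They serve to blur the exact answers given to a randomized algorithm.

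For a deterministic algorithm we take $G=0$ and $g=0$. For a randomized algorithm, $G$ is a centered Gaussian element of the space of self-adjoint Hilbert–Schmidt operators, and $g$ is a centered Gaussian element of $H$. Both have injective covariance, they are independent of each other and of the seed, and $\mathbb P(\|G\|\le1/2)\ge0.9$. When only linear problems are wanted, we instead fix $a=g=0$ and $\beta=0$, keeping the same $G$.

Write $\mathbb P_\pi$ for probability when the algorithm runs on (8). Two triples *agree on $V$* if

$$R'=R\text{ on }V,\qquad b'-b\perp V+RV,\qquad a'-a\perp V.$$

This is an equivalence relation. It passes to subspaces of $V$ and to norm limits.

**Conclusion 3.** *There is a small set $K_0$, empty for a deterministic algorithm, with the following property. Let $\pi=(R,Ry,a)$, where $R$ is injective and $y\notin K_0$. Let $\mathcal E$ be an event determined by one output $x_N$, with $\mathbb P_\pi(\mathcal E)>0.8$. Then there is a finite-dimensional subspace $V$ such that $\mathbb P_{\pi'}(\mathcal E)>0.8$ whenever $\pi'$ agrees with $\pi$ on $V$ and $\|\pi'-\pi\|\le1$.*

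*Proof.* For a deterministic algorithm, take the space $V_N$ of the run on $\pi$. The first $N$ steps on $\pi'$ are then the same.

Let the algorithm be randomized. Given $h_1,\dots,h_n$, its information is determined by the finite list $\omega_n$ of the numbers

$$\langle(I+G)Rh_i,Rh_k\rangle,\quad\langle(I+G)b,Rh_i\rangle,\quad\langle a+R^*g,h_i\rangle,\quad\beta+\langle g,b\rangle,\tag{10}$$

where $1\le i\le k\le n$. For linear problems we omit the last two kinds of entries. Thus $V_n$ is a measurable function of the seed and $\omega_{n-1}$, and $x_n$ is a measurable function of the seed and $\omega_n$. These functions do not depend on $\pi$.

For fixed $\mathbf h=(h_1,\dots,h_n)$, the list (10) is a Gaussian vector. It is nondegenerate if $b,Rh_1,\dots,Rh_n$ are linearly independent. Let $\psi_\pi(\mathbf h;\cdot)$ be its density when it is nondegenerate, and zero otherwise.

Selecting the $h_i$ from earlier answers does not alter the Gaussian conditional law of the next answers; this observation is standard in information-based complexity [16]. Multiply the successive conditional densities. On the set where the selected list is nondegenerate, the pair $(\text{seed},\omega_n)$ then has density

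$$\psi_\pi\big(\mathbf h(\text{seed},\omega_{n-1});\omega_n\big)\tag{11}$$

with respect to the product of the seed law and Lebesgue measure.

Let $\nu$ be the law of a run in which all entries of the lists are replaced by independent standard normal numbers. Define

$$K_0=\{y\in H:\nu(y\in V_n)>0\text{ for some }n\}.$$

The space $V_n$ contains at most $n$ members of any linearly independent family. Taking expectations shows that $\{y:\nu(y\in V_n)\ge1/k\}$ spans a space of dimension at most $nk$. So $K_0$ is small. Note that $0\in K_0$.

Let $\pi$ be as in the statement. We claim that $y\notin V_n$ holds $\mathbb P_\pi$-almost surely for every $n$. This is clear for $n=0$. If it holds for $n-1$, then $Ry,Rh_1,\dots,Rh_{n-1}$ are almost surely linearly independent. By (11), the law of $(\text{seed},\omega_{n-1})$ is absolutely continuous with respect to its law under $\nu$. Since $y\notin K_0$, the claim follows for $n$. So under $\mathbb P_\pi$, (11) is the density of the entire law.

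Suppose that no subspace $V$ has the required property. Then there are triples $\pi_j$ that agree with $\pi$ on $H_j$ and satisfy $\|\pi_j-\pi\|\le1$ and $\mathbb P_{\pi_j}(\mathcal E)\le0.8$. We have $R_jh\to Rh$ for every $h$, $b_j\rightharpoonup Ry$ and $a_j\rightharpoonup a$. For fixed $\mathbf h$, the Gaussian vectors (10) therefore converge almost surely, so their means and covariances converge. Hence the densities (11) converge pointwise wherever the limit is nondegenerate. Fatou's lemma gives $\liminf\mathbb P_{\pi_j}(\mathcal E)\ge\mathbb P_\pi(\mathcal E)>0.8$, a contradiction. □

**Conclusion 4.** *Let $M\subset C$ be analytic.*

(A) *If $M$ is not small, then (e) fails.*

(B) *If $M$ is not small, then (c) fails.*

(C) *Let $M$ be bounded. Fix a Galerkin algorithm, and let $K_0$ be its set from Conclusion 3 for linear problems. Suppose that the points of $M$ at which some sequence in $M\setminus K_0$ escapes do not form a small set. Then the algorithm fails to converge strongly to $p$ on some linear problem with $\Omega=\{p\}\subset M$. In particular, (iii) implies (i).*

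*Proof.* In each case, assume that an algorithm succeeds. We repeatedly give it a problem whose only solution is a decoy, wait until it approaches that decoy, and then change the problem outside the subspace it has examined.

*Preparation for (A) and (B).* By the Lindelöf property, there are distinct points $p^1,p^2$ all of whose neighborhoods meet $M$ in sets that are not small. Put $v=p^2-p^1$ and $u=p^1-v$. Let $U_i$ be the closed ball about $p^i$ of radius $\|v\|/10$. For $x^i\in U_i$,

$$\langle x^2-x^1,v\rangle\ge0.8\|v\|^2,\qquad\langle x^2-x^1,x^1-u\rangle>0.\tag{12}$$

In case (B), we use the algorithm belonging to this anchor $u$.

Put $m=2$, $Y=v^\perp$ and $E_i=(M\cap U_i)\setminus K_0$. Apply Lemma 8 to each $E_i$. A *decoy sequence* for a cell is a sequence given by property 1 of that lemma.

*Preparation for (C).* There are $\delta>0$, a closed ball $U_1$ of diameter $\delta/2$, and a set $E_1\subset M\cap U_1$ that is not small, such that at each point of $E_1$ some sequence in $M\setminus K_0$ escapes with size greater than $\delta$. Put $m=1$ and $Y=H$, and apply Lemma 8 to $E_1$.

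Given a cell with center $c$, take $z_j\in E_1$ with $z_j\rightharpoonup c$. Choose $y_j\in M\setminus K_0$ with $\|y_j-z_j\|>\delta$ and $\|P_{H_j}(y_j-z_j)\|\le1/j$. Since $M$ is bounded, $y_j\rightharpoonup c\in U_1$. Moreover,

$$\operatorname{dist}(y_j,U_1)\ge\delta/2.\tag{13}$$

So $\{y_j\}$ escapes at $c$. This is the decoy sequence in case (C).

*The invariant.* At the start of round $k\ge1$ we have, for each $i\le m$, a cell $O^i$ for $E_i$ with center $c^i\in U_i$. We also have a triple $\pi_k=(R,b,a)$ and a finite-dimensional subspace $V$ such that

$$Rc^i=b\ \ (i\le m),\qquad\langle a,c^1\rangle=\beta,\qquad\ker R=\mathbb R(c^m-c^1),\qquad V\cap\ker R=\{0\}.\tag{14}$$

For $k=1$, take any cells, $V=\{0\}$, a compact operator $R$ with the required kernel and $\|R\|\le1/2$, and $b=Rc^1$. In cases (A) and (C), take $a=0$ and $\beta=0$. In case (B), take $a=-v$ and $\beta=\langle a,c^1\rangle$; the set $K_0$ does not depend on $\beta$.

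*The permitted change.* Let $R_k$ be the operator of $\pi_k$. By (12) and (14), it is injective on $Y$. The set

$$W_k=\{x\in Y:\|x\|\le1,\ \|P_{H_k}x\|\ge1/k\}$$

is weakly compact, and $R_k$ is compact. So there is $\mu_k>0$ with $\|R_kx\|\ge\mu_k$ on $W_k$.

Choose $0<\varepsilon_k\le\mu_k/4$, with $\varepsilon_1\le1/12$ and $\varepsilon_k\le\varepsilon_{k-1}/2$ for $k\ge2$. In case (B), use (12) to take $\varepsilon_1$ so small that

$$\langle a,x\rangle<\beta\qquad\text{whenever }x\in U_2\text{ and }\|a+v\|\le2\varepsilon_1.\tag{15}$$

All triples in round $k$ will lie within $\varepsilon_k$ of $\pi_k$. All later triples then lie within $2\varepsilon_k$ of $\pi_k$. In particular, $\|R\|\le2/3$ throughout, and any two triples are at distance less than $1$.

*Round $k$.* Choose a decoy sequence for one of the current cells. In case (A), use $O^1$ for odd $k$ and $O^2$ for even $k$. In case (B) use $O^2$, and in case (C) use $O^1$. For each $i\le m$, also choose a sequence of subcells of $O^i$, of diameter less than $1/k$, whose centers escape at $c^i$. Let $r$ be the least size of these $m+1$ escaping sequences. With $\eta>0$ specified below, perform four steps.

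1. If $m=2$, choose $l\perp V$ with $\langle l,c^2-c^1\rangle\ne0$, which is possible by (14). Choose $w\notin R(H)$ with $\|l\|\|w\|\le\eta$, and replace $R$ by $R+\langle l,\cdot\rangle w$. For either value of $m$, the operator is now injective.

2. Apply Lemma 9 to the decoy sequence. This gives a triple $\pi_k'$ and a decoy $y^k\in M\setminus K_0$. By (9), and (15) in case (B), the corresponding problem has $\Omega=\{y^k\}$ whenever $\|G\|\le1/2$. The algorithm succeeds on these problems. So there is $n_k\ge k$ with $\mathbb P_{\pi_k'}(\mathcal E_k)>0.8$, where
$$\mathcal E_k=\begin{cases}\{|\langle x_{n_k}-y^k,v\rangle|<1/k\}&\text{in cases (A) and (B)},\\ \{\|x_{n_k}-y^k\|<1/k\}&\text{in case (C)}.\end{cases}$$
Enlarge $V$ to contain the subspace that Conclusion 3 provides for $\pi_k'$ and $\mathcal E_k$.

3. Apply Lemma 9 to the centers of the subcells of $O^1$. Take the selected center $\tilde c^1$ so late in the sequence that $|\langle a,\tilde c^1\rangle-\beta|\le\eta$. With the vector $l$ from that lemma, also replace $a$ by $a+(\beta-\langle a,\tilde c^1\rangle)l$. Now $R$ is injective, $R\tilde c^1=b$ and $\langle a,\tilde c^1\rangle=\beta$. In cases (A) and (C), $a$ remains zero.

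4. If $m=2$, apply Lemma 9 to the centers of the subcells of $O^2$, with $b'=b$ and with the subspace $V+\mathbb R\tilde c^1$. Let $\tilde c^2$ be the selected center. The new operator is
$$x\mapsto R\big(x-\langle l,x\rangle(\tilde c^2-\tilde c^1)\big).$$
Its kernel is $\mathbb R(\tilde c^2-\tilde c^1)$. This line meets $V$ only in $0$, because $l\perp V$ and $\langle l,\tilde c^2-\tilde c^1\rangle=1$.

The selected subcells, the enlarged $V$ and the final triple $\pi_{k+1}$ satisfy (14).

It remains to choose $\eta$. If the current triple is at distance $t$ from $\pi_k$, then (14) gives $\|Rc^i-b\|\le(1+\|c^i\|)t$. By (6), the distance after the next step is at most $\Lambda(t+\eta)$, where $\Lambda$ depends only on $r$ and the norms $\|c^i\|$. In particular, $\Lambda$ does not depend on the enlargement of $V$ in step 2. We can therefore fix $\eta$ at the start of the round so that all four steps stay within $\varepsilon_k$ of $\pi_k$.

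*The limit.* The triples converge in norm to a triple $\pi_\infty=(R,b,a)$. By Lemma 8, the centers converge strongly to points $q^i\in M\cap U_i$. From (14) we get $Rq^i=b$ and $\langle a,q^1\rangle=\beta$.

We also have $\|Rx\|\ge\mu_k/2$ on each $W_k$, so $R$ is injective on $Y$. Hence $\ker R=\mathbb R(q^m-q^1)$. Whenever $\|G\|\le1/2$, formula (9) shows that the limit problem is one on which the algorithm must succeed:

- In case (A), it is linear and $q^1\in\Omega\cap M$.
- In case (B), (15) gives $\Omega=C\cap\{q^1+t(q^2-q^1):t\ge0\}$. By (12), $P_\Omega u=q^1\in M$.
- In case (C), it is linear and $\Omega=\{q^1\}\subset M$.

Every change made after step 2 of round $k$ preserves agreement on the subspace added in that step. Conclusion 3 therefore gives $\mathbb P_{\pi_\infty}(\mathcal E_k)>0.8$ for all $k$. So $\mathcal E_k\cap\mathcal E_{k+1}$ occurs infinitely often with probability at least $0.6$. By Fubini's theorem, there is a fixed pair $(G,g)$ with $\|G\|\le1/2$ for which this happens with positive probability over the seed.

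On that event, in case (A), the sequence $\langle x_n,v\rangle$ diverges by (12). In case (B), (12) shows that it does not converge to $\langle q^1,v\rangle$. In case (C), (13) gives $\limsup\|x_n-q^1\|\ge\delta/2$. Each is a contradiction.

For a deterministic algorithm $K_0=\emptyset$, and the set in (C) is $D(M)$. So (iii) implies (i). □

Together with Lemma 7, the four conclusions prove Theorems 10 and 11.

**Corollary 12.** *Fix $u\in H$, and consider all problems on $C$ satisfying (C1)–(C5).*

1. *If $C$ is boundedly compact, some finite algorithm converges strongly to $P_\Omega u$ on all of them. So does (3), with suitable fixed polytopes.*
2. *If $C$ is not boundedly compact, no Galerkin algorithm, deterministic or randomized, converges weakly to a solution on all linear problems. Nor does any converge strongly to the solution on all uniquely solvable linear problems.*
3. *For every $C$ there are points $x_{k,n}$, each computed from finitely many approximate values (4), such that $\lim_k\lim_nx_{k,n}=P_\Omega u$ strongly on every problem.*

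*Proof.* Part 1 and the first assertion of part 2 follow from Lemma 7, Conclusion 2 and Theorem 10 with $M=C$.

For the second assertion of part 2, let $M$ be a noncompact intersection of $C$ with a closed ball. It is not small, and some sequence $\{z_j\}\subset M$ escapes at a point $c\in M$. For every $x\in M$ outside the small set $\bigcup_j(2K_0-z_j)$, the sequence $(x+z_j)/2$ lies in $M\setminus K_0$ and escapes at $(x+c)/2$. These points do not form a small set, so Conclusion 4(C) applies.

For part 3, let $x_{k,n}$ minimize

$$J_k(x)=\|x-u\|^2+k\max\{0,\Gamma(d_1,x),\dots,\Gamma(d_k,x)\}$$

over $\{d_1,\dots,d_n\}$, up to an error $1/n$. The function $J_k$ is continuous and strongly convex. So $x_{k,n}$ converges strongly, as $n\to\infty$, to its minimizer $x_k$ on $C$. We have $J_k(x_k)\le\|P_\Omega u-u\|^2$. By Lemma 6, all weak cluster points of $\{x_k\}$ lie in $\Omega$. As in (T3), $x_k\to P_\Omega u$. □

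Thus, when $C$ is not boundedly compact, computing the minimum norm solution from the values (4) takes exactly two limits. This number is its solvability complexity index in the terminology of [11, 17].

*Remark 13.* Let $C=H$. If $M$ is a sphere, then $D(M)=\emptyset$. So knowing the norm of a unique solution permits strong convergence, although a sphere satisfies no source condition. If $M$ is the union of two concentric spheres of different positive radii, then $D(M)$ is the inner sphere. Knowing the norm up to two possibilities is therefore not enough for a deterministic algorithm.

*Remark 14.* The word "deterministic" cannot be removed from Theorem 11(iii). Let $C=H$, and let $M$ be the union of the unit sphere and a countable dense subset of the ball of radius $2$. Then $D(M)$ contains the sphere, so (iii) fails. For a linear problem, however, a randomized algorithm can decide almost surely whether a given $y$ is a solution. It checks whether $\langle\Phi y,h\rangle=0$ for a Gaussian vector $h$ with injective covariance. Testing the countably many extra points in turn, while running the algorithm for the sphere, gives strong convergence.
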